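\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{An Exponential Quantum Space Advantage for Sampling\\ from Tensor Products in Turnstile Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\ell_2$ attention sampler returns an entry of a linear attention matrix with probability proportional to its square, while the factors of the matrix receive insertions and deletions. We show that quantum memory solves this problem in exponentially less space than classical memory. For the self-attention matrix $AA^\top$ of any $n\times d$ matrix $A$, one pass and $O(d\log^4(nd))$ qubits give a perfect sample. For $d=2$ the quantum space complexity is $\Theta(\log^2 n)$, while every classical algorithm needs $\Omega(\sqrt n)$ bits. Our main tool turns an arbitrary turnstile stream for a vector $v$ into the state $\sum_i v_i\ket{i}/\|v\|_2$, with error $1/\poly(n)$, in the optimal $O(\log^2 n)$ space. We extend the sampler to well-conditioned products of $q$ factors in space polynomial in $q$, where an exponential separation holds even at constant error.
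\end{abstract}

\section{Introduction}

An attention layer compares all pairs of $n$ tokens. Its matrix has $n^2$ entries, although it is determined by two $n\times d$ factors. Song, Xie and Zhou \cite{SXZ25} proposed to sample the large entries of this matrix from a data structure maintained under insertions and deletions. Their tensor sampler lets one factor change and uses $O(nd)$ space.

When only one factor changes, the attention matrix is a linear function of the stream, so linear sketches are available. In self-attention both factors change together, and this structure is lost. This leads to the following question:
\begin{center}
{\it Can one sample from an attention matrix in space polylogarithmic in $n$\\ when all of its factors are changing?}
\end{center}
For self-attention, we show that the answer is no with classical memory and yes with quantum memory.

\paragraph{Attention samplers.}
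The linear attention matrix $A_1XA_2^\top$ has vectorization $(A_1\otimes A_2)\vect(X)$. We therefore sample from vectors $y=(A_1\otimes\cdots\otimes A_q)x$, with the following standard guarantee.

\begin{definition}[$\ell_2$ sampler]
An $(\epsilon,\gamma)$-sampler for $y\neq0$ returns FAIL with probability at most $1/2$. Conditioned on not failing, it returns each index $i$ with probability $(1\pm\epsilon)y_i^2/\|y\|_2^2\pm\gamma$. It is \emph{perfect} if $\epsilon=0$ and $\gamma=n^{-c}$ for any prescribed constant $c$.
\end{definition}

For entries bounded by $\poly(n)$, our results are the following. All algorithms make one pass.
\begin{itemize}
\item From a turnstile stream for $v\in\Z^n$ we prepare the \emph{amplitude encoding} $\ket v=\sum_i v_i\ket i/\|v\|_2$, with error $1/\poly(n)$ and constant probability of reporting FAIL. This takes $O(\log^2n)$ space and $\poly(\log n)$ gates per update (Theorem~\ref{thm:prep}). Measuring the state gives a perfect $\ell_2$ sampler. The space is optimal for both tasks (Theorem~\ref{thm:log2}). Classical perfect $\ell_2$ sampling takes $\Theta(\log^3n)$ bits; see \cite{JW21,WZ26}.
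\item We give perfect samplers for tensor products whose factors are all updated.
\begin{enumerate}
\item For $AA^\top$, with no assumption on $A\ne0$, the space is $O(d^2\log^2(nd))$ with efficient circuits (Theorem~\ref{thm:gram}), and $O(d\log^4(nd))$ with an unrestricted final measurement (Theorem~\ref{thm:tensor}).
\item For $q$ factors and $x$ revealed after the stream, the space is $\widetilde O(\Gamma q^3d)$. Here $\Gamma$ is a given bound on $\|x\|_2^2\prod_l\|A_l\|^2/\|y\|_2^2$.
\item If $x\in\Z^{d^q}$ is also streamed, the space is $\widetilde O(\Gamma q^4d^2)$ (Theorem~\ref{thm:tensor}).
\end{enumerate}
\item A classical sampler for $AA^\top$ needs $\Omega(\sqrt n)$ bits, even for $d=2$ and $\epsilon=1/2$ (Theorem~\ref{thm:sqrt}). For $q$ factors and streamed $x$, it needs $2^{\Omega(q)}$ bits, even for $n=d=2$, $\Gamma=1$ and constant total variation error (Theorem~\ref{thm:const}).
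\end{itemize}

\paragraph{From phases to amplitudes.}
The state $\ket v$ cannot be maintained directly, since adding an update to $v$ does not act unitarily on it. A phase $\exp(\iota\langle g,v\rangle)$, where $\iota=\sqrt{-1}$, is easy to maintain, but it is not linear in $v$. We use the fact that when $g$ has independent Laplace entries, the correlation of this phase with the sign of $g_i$ is \emph{exactly} $v_i$ times a factor that does not depend on $i$. A superposition averages $\poly(n)$ choices of $g$ in $O(\log n)$ qubits, which gives inverse-polynomial accuracy.

\paragraph{From amplitudes to attention.}
Amplitude encodings of separate factors can be contracted after the stream by a projection. Cancellations inside the inner products then take place in the amplitudes, and no entry is ever estimated. The plain projection may succeed with probability only $d^{-q}$. We remove this loss by measuring all tuples of copies jointly.

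\paragraph{Scope of the results.}
A query consumes our data structure, so we answer one query per instance, whereas \cite{SXZ25} asks for a sample at all times. This is unavoidable: Theorem~\ref{thm:sqrt} shows that sampling from $AA^\top$ at all times takes $\Omega(\sqrt n)$ space even with qubits. For general products we need the bound $\Gamma$. It is necessary when $x$ is streamed and $d^q$ is large (Theorem~\ref{thm:param}), but we do not know whether it is necessary otherwise.

\section{Related Work}

\paragraph{On sampling.}
Turnstile $\ell_p$ samplers were developed in \cite{MW10,AKO11,JST11}. Jayaram and Woodruff \cite{JW21} made them perfect, with $O(\log^3n)$ bits for $p=2$. Woodruff and Zhou \cite{WZ26} obtain fast updates and discuss the recent matching lower bound. Our $\Omega(\log^2n)$ bound is the reduction of \cite{JST11} combined with the information argument of Nayak \cite{Nay99}.

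\paragraph{On tensors.}
Sketches and samplers adapted to Kronecker structure appear in \cite{DJSSW19,AKK20,SW24}. They are classical, so our lower bounds apply to any one-pass sampler built from them. The problem studied here comes from \cite{SXZ25}.

\paragraph{On quantum streaming.}
One-pass quantum space advantages are known for hidden matching \cite{GKKRW08}, triangle counting \cite{Kal21} and maximum directed cut \cite{KPV24}, in insertion-only streams. Recent work gives further exponential separations, including for problems from coding theory \cite{WY26,BDJ26}. We know of no earlier one for an $\ell_2$ sampling problem in turnstile streams.

The closest work to our state preparation is the quantum state sketching of Zhao et al.\ \cite{ZZN26}, which also accumulates phases and uses a randomized Hadamard transform. Their input consists of random samples of the final entries, and the number of samples grows with the inverse of the error. Their circuit calls a phase oracle repeatedly, which in our model would cost a pass per call. We accumulate each phase once, on a worst-case stream with deletions.

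\paragraph{On techniques.}
Lemma~\ref{lem:laplace} is a case of Stein's integration by parts. It was suggested by the fact that the one-photon part of a coherent state is an amplitude encoding; see \cite{AL14}. Averaging in superposition is the linear combination of unitaries \cite{CW12}, and our use of Nisan's generator follows \cite{Ind06}. Measuring an average of projectors over many copies is an idea from port-based teleportation \cite{IH08} and the quantum OR lemma \cite{HLM17}.

Sampling from a state in a basis chosen later is known to be hard classically \cite{Mon19,KGD25}. Theorem~\ref{thm:const} adapts the cross-entropy argument of Kretschmer et al.\ \cite{KGD25}, who also treat product measurements. Theorem~\ref{thm:sqrt} exploits outcomes of probability zero, as does the exclusion game of \cite{PJO15}.

\paragraph{Organization.}
Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds for a single vector. Sections~\ref{sec:tensor} and~\ref{sec:tensorlower} do the same for tensor products.

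\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a standard basis vector, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. Logarithms are binary, and $\widetilde O$ hides factors polylogarithmic in all parameters. For a nonzero vector $v$, $\ket v$ is the unit vector $v/\|v\|_2$. For a nonzero matrix, $\ket A=\sum_{i,a}A_{ia}\ket i\ket a/\|A\|_F$ has a row register and a column register.

\paragraph{The model.}
An update adds an integer $\Delta$ to one input entry. Updates and final entries have magnitude at most $M$. On each update the algorithm applies a circuit of one- and two-qubit gates to its memory. \emph{Space} counts all bits and qubits, including random seeds and the workspace of updates. The query may be an arbitrary quantum operation on the memory. In Theorems~\ref{thm:prep} and~\ref{thm:gram} it is an explicit circuit within the stated space. Our lower bounds count only the memory carried between updates, and hold even with free access to random bits.

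\paragraph{Operations that may fail.}
For a vector $w$ with $\|w\|_2\le1$, let
\[
\tau(w)=ww^\dagger+(1-\|w\|_2^2)\,\ket{\mathrm{FAIL}}\bra{\mathrm{FAIL}},
\]
where $\ket{\mathrm{FAIL}}$ is an extra orthogonal state. Every operator $K$ with $\|K\|\le1$ defines a quantum operation taking a unit vector $\phi$ to $\tau(K\phi)$. Let $D$ denote trace distance. Both $\|ww^\dagger-w'w'^\dagger\|_1$ and $|\|w\|_2^2-\|w'\|_2^2|$ are at most $2\|w-w'\|_2$, so
\begin{equation}\label{eq:tau}
D(\tau(w),\tau(w'))\le2\|w-w'\|_2.
\end{equation}
Trace distance is convex, subadditive over tensor products, and does not increase under quantum operations. In particular, suppose a state is within $\gamma\le1/6$ of $\tau(\sqrt\theta\ket y)$ for some $\theta\ge2/3$. Then measuring it gives a $(0,4\gamma)$-sampler for $y$.

\section{Quantum \texorpdfstring{$\ell_2$}{L2} Sampler Upper Bound}\label{sec:upper}

This section prepares $\ket v$ from a stream for $v$. Pad $n\ge2$ to a power of two, identify indices with bit strings, and let $\chi_k(i)=(-1)^{k\cdot i}$.

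\subsection{A random unit vector with linear mean}

For $\sigma\in\{\pm1\}^n$ and $g,u\in\R^n$, define $W(\sigma,g,u)\in\mathbb C^n$ by
\begin{equation}\label{eq:W}
W(\sigma,g,u)_i=\frac1n\sum_k\chi_k(i)\sigma_i\exp\Big(\iota\sum_l\chi_k(l)\sigma_lg_lu_l\Big).
\end{equation}
This is a unit vector: it arises from a vector with entries of modulus $n^{-1/2}$ by the unitary Hadamard transform followed by sign changes.

\begin{lemma}\label{lem:laplace}
Let the $\sigma_l$ be uniform signs and the $g_l$ be exponential with mean one, all independent. Then
\[
\E W(\sigma,g,u)=w(u):=\frac{\iota\,u}{\prod_l(1+u_l^2)}.
\]
\end{lemma}
\begin{proof}
For each fixed $k$, the signs $\chi_k(l)\sigma_l$ are independent and uniform. So all $n$ terms of \eqref{eq:W} have the same expectation as the term $k=0$. Since $\E e^{\iota g_lu_l}=(1+\iota u_l)/(1+u_l^2)$, we have
\[
\E e^{\iota\sigma_lg_lu_l}=\frac1{1+u_l^2},\qquad
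\E\sigma_ie^{\iota\sigma_ig_iu_i}=\frac{\iota u_i}{1+u_i^2}.
\]
Multiplying over the coordinates proves the claim.
\end{proof}

To generate $\sigma$ and $g$ from a short seed, we use the following result.

\begin{theorem}[Nisan \cite{Nis92}]\label{thm:nisan}
Let $n,B\ge2$ be powers of two. There is a generator of $n$ blocks in $[2B]$ such that, for every width-$B$ branching program that reads the blocks once in order, the final state is within total variation distance $1/B$ of its distribution on uniform blocks. The seed consists of an element of $\F_{2^r}$ and $\log n$ affine maps on $\F_{2^r}$, where $r=O(\log(nB))$. Block $l$ is obtained by applying to that element the maps selected by the binary digits of $l$, and truncating.
\end{theorem}

\begin{lemma}\label{lem:prg}
Let $\eta\in(0,1/2)$ and $L=\log(nM/\eta)$. There is a map from seeds $s$ of $O(L^2)$ bits to pairs $(\sigma^s,g^s)$ such that
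\[
\big\|\E_sW(\sigma^s,g^s,u)-w(u)\big\|_2\le\eta\qquad\text{whenever }\|u\|_\infty\le M.
\]
Given $s$ and $l$, the $O(L)$-bit pair $(\sigma_l^s,g_l^s)$ can be computed reversibly with $\poly(L)$ gates in $O(L^2)$ space.
\end{lemma}
\begin{proof}
Write $g_l=\ln(1/U_l)$ with $U_l$ uniform in $(0,1]$. Rounding $U_l$ up to a multiple of $1/B$ decreases $g_l$ by an expected
\[
1-\ln B+\frac{\ln B!}B=O\Big(\frac{\log B}B\Big).
\]
Compute the logarithm to accuracy $1/B$. These two changes move each coordinate of $\E W$ by $O(nM\log B/B)$. Now $(\sigma_l,g_l)$ is a function of a uniform block in $[2B]$.

Fix $i$ and $k$. The corresponding term of \eqref{eq:W} is a product of $n$ complex numbers of modulus one, of which the $l$-th depends only on block $l$. Rounding each factor to a $B$-th root of unity changes the product by $O(n/B)$. The rounded product is computed by a branching program of width $B$. So replacing the blocks by the output of Theorem~\ref{thm:nisan} changes the expectation of the term by $O(n/B)$. The total Euclidean error is $O(n^{3/2}M\log B/B)$, which is at most $\eta$ for some $B=2^{O(L)}$.

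To compute block $l$ reversibly, keep all $\log n$ intermediate field elements. The logarithm takes $\poly(L)$ time and $O(L)$ space, and hence $\poly(L)$ time and $O(L\log L)$ space reversibly \cite{Ben89}.
\end{proof}

\subsection{Amplitude encoding in one pass}

Let $N$ be the least power of two with $N\ge\eta^{-2}$. Regard seeds as elements of a binary field $\F$ with $O(L^2)$ bits, and regard the strings $j\in\{0,1\}^{\log N}$ as distinct elements of $\F$. Algorithm~\ref{alg:reg} describes one register. All registers share $\alpha$, $\beta$ and the workspace.

\begin{algorithm}[!htb]
\caption{One register at scale $t\in(0,1]$}\label{alg:reg}
\begin{algorithmic}[1]
\State Store uniform $\alpha,\beta\in\F$. Write $(\sigma^j,g^j)$ for the pair generated by the seed $\alpha+j\beta$
\State Initialize the register to $(Nn)^{-1/2}\sum_{j,k}\ket j\ket k$
\For{each update $v_l\gets v_l+\Delta$}
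\State Multiply $\ket j\ket k$ by $\exp(\iota t\Delta\chi_k(l)\sigma_l^jg_l^j)$
\EndFor
\State Apply the Hadamard transform to the second part \Comment{the query starts here}
\State Multiply $\ket j\ket i$ by $\sigma_i^j$
\State Apply the Hadamard transform to the first part and measure it
\State Return the second part if the outcome is $0$, and FAIL otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Amplitude encoding]\label{thm:prep}
Let $m\ge1$, $\gamma,\delta\in(0,1/2)$ and $L=\log(nMm/(\gamma\delta))$. There is a one-pass turnstile algorithm whose output, for every $v\in\Z^n\setminus\{0\}$, is within trace distance $\gamma$ of
\[
\tau\big(\sqrt\theta\,\ket v^{\otimes m}\big)\qquad\text{for some }\theta\ge1-\delta.
\]
It uses $O((m+\log\frac1\delta)L^2)$ space, and $(m+\log\frac1\delta)\poly(L)$ gates per update and for the query. In particular, for $M=\poly(n)$ there is a perfect $\ell_2$ sampler with $O(\log^2n)$ space.
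\end{theorem}
\begin{proof}
Use the $T=\lceil\log(nM)\rceil+1$ scales $t=1,2^{-1},\dots,2^{-(T-1)}$, with $R=O(m+\log\frac1\delta)$ registers at each scale. Set $\eta=\gamma/(4RT)$. Return the first $m$ registers that succeed, or FAIL if fewer succeed.

Fix a register at scale $t$. The phases of the updates multiply, so after line 6 its state is
\[
N^{-1/2}\sum_j\ket j\otimes W(\sigma^j,g^j,tv).
\]
Given $\alpha$ and $\beta$, its output is therefore $\tau(\widehat w)$, where $\widehat w=\frac1N\sum_jW(\sigma^j,g^j,tv)$. The seeds $\alpha+j\beta$ are uniform and pairwise independent, and the summands are unit vectors. Hence $\E\|\widehat w-\E\widehat w\|_2^2\le1/N\le\eta^2$. By Lemma~\ref{lem:prg},
\[
\E\|\widehat w-w(tv)\|_2\le2\eta.
\]
This holds at every scale, so we never have to identify the right one.

Given $\alpha$ and $\beta$, the registers are in a product state. By \eqref{eq:tau}, subadditivity and convexity, their joint output is within $4RT\eta=\gamma$ of the ideal state $\bigotimes_t\tau(w(tv))^{\otimes R}$.

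In the ideal state the registers succeed independently. Every successful register holds exactly $\ket v$, because $w(tv)$ is a multiple of $v$. Since $1\le\|v\|_2\le nM$, some scale has $a:=\|tv\|_2^2\in[1/4,1]$. At that scale each register succeeds with probability
\[
\|w(tv)\|_2^2\ge ae^{-2a}\ge1/8.
\]
By a Chernoff bound, at least $m$ of them succeed with probability at least $1-\delta$.

Each of the $RT$ registers has $\log(Nn)=O(L)$ qubits, and $\alpha,\beta$ take $O(L^2)$ bits. For lines 4 and 6, compute the seed and the required pair reversibly, apply a controlled phase for each bit, and uncompute. By Lemma~\ref{lem:prg} this takes $\poly(L)$ gates and $O(L^2)$ reusable qubits. For the sampler, take $m=1$, $\delta=1/3$ and $\gamma=n^{-c}/6$, and measure.
\end{proof}

\section{Quantum \texorpdfstring{$\ell_2$}{L2} Sampler Lower Bound}\label{sec:lower}

We now show that this space is optimal. We start from a standard bound for augmented indexing; cf.\ \cite{Nay99}.

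\begin{lemma}\label{lem:index}
Let $Z_1,\dots,Z_r$ be independent and uniform in $[B]$, and let them be encoded in an $S$-qubit system $Q$. Suppose that each $Z_l$ can be guessed with probability at least $1/5$ from $Q$ and $Z_{l+1},\dots,Z_r$. Then $S\ge r(\frac15\log B-1)$.
\end{lemma}
\begin{proof}
Data processing and Fano's inequality give $I(Z_l;Q\mid Z_{>l})\ge\frac15\log B-1$. By the chain rule these terms sum to $I(Z;Q)$, which is at most $S$ since $Z$ is classical. The same proof works conditioned on an independent random string.
\end{proof}

\begin{theorem}\label{thm:log2}
For $M=n$, every one-pass quantum $(1/2,1/20)$-sampler for $v\in\Z^n$, or for $vv^\top$, uses $\Omega(\log^2n)$ space.
\end{theorem}
\begin{proof}
Let $r=\lfloor\log_{10}n\rfloor$ and $B=\lfloor n/r\rfloor$. Alice inserts $v=\sum_l10^l\mathbf e_{(l,Z_l)}$ and sends the memory to Bob. Given $l$ and $Z_{>l}$, Bob deletes the terms after the $l$-th. The coordinate $(l,Z_l)$ now carries at least $0.99$ of the squared norm of $v$, and the corresponding diagonal entry carries at least $0.98$ of that of $vv^\top$. The sampler returns it with probability at least $\frac12(0.49-0.05)>1/5$. Lemma~\ref{lem:index} gives $S=\Omega(\log^2n)$.
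\end{proof}

\section{The Tensor Version: Upper Bounds}\label{sec:tensor}

Throughout this section, $\Phi=d^{-1/2}\sum_{a\in[d]}\ket a\ket a$.

\subsection{Self-attention}

\begin{theorem}\label{thm:gram}
Let $L=\log(ndM/\gamma)$. There is a one-pass algorithm that is a $(0,\gamma)$-sampler for $AA^\top$ for every nonzero $A\in\Z^{n\times d}$. It uses $O(d^2L^2)$ space, and $d^2\poly(L)$ gates per update and for the query.
\end{theorem}
\begin{proof}
Pad $d$ to a power of two. Take two copies of $\ket A$ and project their column registers onto $\Phi$, using CNOT and Hadamard gates. On success the row registers hold the unnormalized vector
\[
z=\frac{\vect(AA^\top)}{\sqrt d\,\|A\|_F^2}.
\]
Cauchy--Schwarz on the squared singular values gives $\|A\|_F^4\le d\|AA^\top\|_F^2$, so $\|z\|_2^2\ge1/d^2$. Among $2d^2$ pairs, one therefore succeeds with probability at least $1-e^{-2}$. Obtain the $4d^2$ copies from Theorem~\ref{thm:prep}, with error $\gamma/6$ and $\delta=1/10$. Since $0.9(1-e^{-2})>2/3$, measuring the first successful pair gives the sampler.
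\end{proof}

The theorem also covers attention with a fixed integer projection $C$ shared by queries and keys. The matrix is then $(AC)(AC)^\top$, and an update to $A$ is an update to one row of $AC$.

\subsection{Contracting many copies jointly}

For $q$ factors the projection above may succeed with probability $d^{-q}$. However, $m$ copies of each factor contain $m^q$ tuples. Testing these tuples one after another would disturb the copies and bias the output. We test them simultaneously, with exponentially small error.

\begin{definition}[Contraction]\label{def:con}
For $l\in[p]$, let $\psi_l\in\mathcal O_l\otimes\mathcal C_l$ be an unknown unit vector, and let $G_l$ be the projector onto it. Let $\xi\in\bigotimes_l\mathcal C_l$ be a known unit vector, and let $P=I\otimes\xi\xi^\dagger$. Define
\[
z=(I\otimes\xi^\dagger)\bigotimes_l\psi_l,\qquad\mu=\|z\|_2^2,\qquad
b_J=\Big\|P\prod_{l\notin J}G_l\Big\|\quad\text{for }J\subseteq[p].
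\]
\end{definition}

Note that $b_\emptyset=\sqrt\mu$. Let $\rho_l$ be the reduced state of $\psi_l$ on $\mathcal C_l$. A unit vector in the range of $\prod_{l\notin J}G_l$ has the form $\big(\bigotimes_{l\notin J}\psi_l\big)\otimes\phi$. Hence
\begin{equation}\label{eq:b}
b_J^2\le\max_\omega\ \xi^\dagger\Big(\bigotimes_{l\notin J}\rho_l\otimes\omega\Big)\xi,
\end{equation}
where $\omega$ ranges over density matrices on $\bigotimes_{l\in J}\mathcal C_l$.

\begin{lemma}[Joint contraction]\label{lem:pool}
For integers $m,k\ge2$ there is a quantum operation, depending only on $\xi,m,k$ and the dimensions, with the following property. If $\mu>0$ and
\begin{equation}\label{eq:cond}
\sum_{J\ne\emptyset}b_J(k/m)^{|J|/2}\le\sqrt\mu,
\end{equation}
then it maps $O(km)$ copies of each $\psi_l$ to a state within trace distance $O(k2^{-k/2})$ of $\ket z$.
\end{lemma}
\begin{proof}
Call $\Psi=\bigotimes_l\psi_l^{\otimes m}$ a \emph{batch}. For $r\in[m]^p$, let $P_r$ be $P$ acting on copy $r_l$ of $\psi_l$ for each $l$. Put $H=\E_rP_r$ for uniform $r$. Then $H\succeq0$ and $\Psi^\dagger H\Psi=\mu$.

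\emph{Step 1: moments of $H$.} We claim that
\begin{equation}\label{eq:mom}
\Psi^\dagger H^j\Psi\le(4\mu)^j\qquad\text{for }j\le k.
\end{equation}
Let $G_{l,a}$ be $G_l$ acting on copy $a$, let $F_{l,a}=I-G_{l,a}$, and let $N_l=\sum_aF_{l,a}$. These operators commute, and $N_l$ counts the copies that are orthogonal to $\psi_l$. Let $\mathcal V_j$ be the subspace on which $N_l\le j$ for all $l$. We have $\Psi\in\mathcal V_0$. Since $P_r$ touches only one copy for each $l$, we also have $H\mathcal V_j\subseteq\mathcal V_{j+1}$.

Let $\phi\in\mathcal V_k$ be a unit vector. Expanding $I=\prod_l(G_{l,r_l}+F_{l,r_l})$ gives
\[
\|P_r\phi\|_2\le\sum_Jb_J\Big\|\prod_{l\in J}F_{l,r_l}\phi\Big\|_2.
\]
The coordinates of $r$ are independent, so
\[
\E_r\Big\|\prod_{l\in J}F_{l,r_l}\phi\Big\|_2^2=\phi^\dagger\Big(\prod_{l\in J}\frac{N_l}m\Big)\phi\le(k/m)^{|J|}.
\]
Minkowski's inequality and \eqref{eq:cond} now yield
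\[
(\phi^\dagger H\phi)^{1/2}=\big(\E_r\|P_r\phi\|_2^2\big)^{1/2}\le\sum_Jb_J(k/m)^{|J|/2}\le2\sqrt\mu.
\]
Thus $\|QHQ\|\le4\mu$ for the projector $Q$ onto $\mathcal V_k$. For $j\le k$ we have $H^j\Psi=(QHQ)^j\Psi$, which proves \eqref{eq:mom}.

\emph{Step 2: estimating $\mu$.} Measuring the observable $H$ on a batch gives an outcome with mean $\mu$ and second moment at most $16\mu^2$. The mean of $256$ outcomes lies in $[\mu/2,3\mu/2]$ with probability at least $3/4$. The median $\widehat\mu$ of $O(k)$ such means lies there with probability at least $1-2^{-k}$. Return FAIL if $\widehat\mu=0$, and otherwise set $\Lambda=16\widehat\mu$. From now on we condition on $\Lambda\in[8\mu,24\mu]$.

\emph{Step 3: extracting $\ket z$.} Let $\Pi$ be the spectral projector of $H$ onto $[0,\Lambda]$, and let
\[
V=(m^p\Lambda)^{-1/2}\sum_r\ket r\otimes P_r.
\]
Since $V^\dagger V=H/\Lambda$, we have $\|V\Pi\|\le1$. Apply $V\Pi$ to a fresh batch. On success, measure $r$ and return the registers $\mathcal O_l$ of the copies selected by $r$. By \eqref{eq:mom},
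\[
\|V\Psi-V\Pi\Psi\|_2^2=\Psi^\dagger(H/\Lambda)(I-\Pi)\Psi\le\Psi^\dagger(H/\Lambda)^k\Psi\le2^{-k}.
\]
Also $\|V\Psi\|_2^2=\mu/\Lambda\in[1/24,1/8]$. By \eqref{eq:tau}, we may analyze $\tau(V\Psi)$ in place of $\tau(V\Pi\Psi)$ at a cost of $2^{1-k/2}$ in trace distance.

For every $r$, the vector $P_r\Psi$ is the tensor product of $z$, $\xi$ and the untouched copies. So $\tau(V\Psi)$ succeeds with probability at least $1/24$, and then yields exactly $\ket z$. Repeat on $O(k)$ fresh batches and return the first success. All of them fail with probability at most $2^{-k}$, and the total error is $O(k2^{-k/2})$.
\end{proof}

\subsection{All factors are updating}

\begin{definition}[Tensor sampling]
Let $A_1,\dots,A_q\in\Z^{n\times d}$ receive turnstile updates, let $x\in\Z^{d^q}$, and let $y=(A_1\otimes\cdots\otimes A_q)x\ne0$. For an integer $\Gamma\ge1$, the input is \emph{$\Gamma$-conditioned} if, at the end of the stream,
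\[
\|x\|_2^2\prod_l\|A_l\|^2\le\Gamma\|y\|_2^2.
\]
\end{definition}

If each $A_l$ has full column rank and condition number $\kappa_l$, then any $\Gamma\ge\prod_l\kappa_l^2$ works for every $x$.

\begin{theorem}\label{thm:tensor}
Let $L=\log(ndqM\Gamma/\gamma)$. In each setting below, a one-pass algorithm outputs a state within trace distance $\gamma$ of $\ket y$, and hence an $\ell_2$ sample from $y$ with total variation error at most $\gamma$.
\begin{enumerate}
\item[(a)] For $y=\vect(AA^\top)$ and any $A\ne0$, the space is $O(d\log^4(ndM/\gamma))$.
\item[(b)] For $\Gamma$-conditioned inputs with $x$ given at query time, the space is $O(\Gamma q^3dL^4)$.
\item[(c)] For $\Gamma$-conditioned inputs with $x$ also receiving updates, the space is $O(\Gamma q^4d^2L^4)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $k=O(\log(2/\gamma))$ so that the error in Lemma~\ref{lem:pool} is at most $\gamma/2$. Prepare the $O(km)$ copies of each state by Theorem~\ref{thm:prep}, with error and failure probability both $\gamma/(4p)$. This adds at most $\gamma/2$ to the error. It remains to choose $m$ so that \eqref{eq:cond} holds.

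For $\psi_l=\ket{A_l}$, let $\mathcal O_l$ be the row register and $\mathcal C_l$ the column register. Then $\rho_l=A_l^\top A_l/\|A_l\|_F^2$. Its norm $\lambda_l=\|A_l\|^2/\|A_l\|_F^2$ lies in $[1/d,1]$. Put $\lambda=\prod_{l\in[q]}\lambda_l$. We use that either half of $\Phi$ has reduced state $I/d$, and that
\begin{equation}\label{eq:binom}
\sum_{\emptyset\ne J\subseteq[p]}\Big(\frac1{2p\sqrt\Gamma}\Big)^{|J|}\le e^{1/(2\sqrt\Gamma)}-1\le\frac1{\sqrt\Gamma}.
\end{equation}

(a) Take $p=2$, $\psi_1=\psi_2=\ket A$ and $\xi=\Phi$. As in Theorem~\ref{thm:gram}, $\ket z=\ket y$ and $\sqrt\mu\ge1/d$. By \eqref{eq:b} and $\rho_l\preceq I$, we have $b_{\{1\}},b_{\{2\}}\le d^{-1/2}$. Also $b_{\{1,2\}}\le1$. For $m=9dk$, the left side of \eqref{eq:cond} is at most $\frac2{3d}+\frac1{9d}\le\frac1d$. We use $O(dk^2)$ copies, each costing $O(\log^2(ndM/\gamma))$ space.

(b) Take $p=q$ and $\xi=\ket x$. Then $z=y/(\|x\|_2\prod_l\|A_l\|_F)$, so $\mu\ge\lambda/\Gamma$. By \eqref{eq:b},
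\[
b_J^2\le\prod_{l\notin J}\lambda_l\le\lambda d^{|J|}.
\]
For $m=4\Gamma q^2dk$, inequality \eqref{eq:binom} gives \eqref{eq:cond}. We use $O(\Gamma q^2dk^2)$ copies of each of $q$ states, each costing $O(L^2)$ space.

(c) Take $p=q+1$ and add $\psi_p=\ket x$, with $\mathcal O_p$ trivial and $\mathcal C_p=(\mathbb C^d)^{\otimes q}$. Let $\xi=\Phi^{\otimes q}$ pair $\mathcal C_l$ with the $l$-th factor of $\mathcal C_p$. Then $z=d^{-q/2}y/(\|x\|_2\prod_l\|A_l\|_F)$, so $\mu\ge\lambda d^{-q}/\Gamma$.

In \eqref{eq:b}, replace $\rho_l$ by $\lambda_lI$ for each $l\in[q]\setminus J$. Tracing these registers out of $\xi\xi^\dagger$ leaves an operator of norm $d^{-|[q]\setminus J|}$, which is evaluated on a density matrix. Hence
\[
b_J^2\le\prod_{l\in[q]\setminus J}\frac{\lambda_l}d\le\lambda d^{-q}d^{2|J|}.
\]
For $m=4\Gamma p^2d^2k$, inequality \eqref{eq:binom} gives \eqref{eq:cond}. The space is dominated by the $O(\Gamma q^2d^2k^2)$ copies of $\ket x$. Each costs $O(q^2L^2)$, since $x$ has dimension $d^q$.
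\end{proof}

\section{The Tensor Version: Lower Bounds}\label{sec:tensorlower}

\subsection{Self-attention}

A classical memory can be queried many times. We show that any sampler with this ability is large, even a quantum one.

\begin{theorem}\label{thm:sqrt}
Let $d=2$, $M=n$ and $t\le n^2$. Suppose a one-pass quantum algorithm answers $t$ queries during the stream, and each answer, taken on its own, satisfies the guarantee of a $(1/2,n^{-4})$-sampler for the current $AA^\top$. Then it uses $\Omega(t^{1/4})$ space. Consequently, every classical one-pass $(1/2,n^{-4})$-sampler for $AA^\top$ uses $\Omega(\sqrt n)$ bits, even for a single query.
\end{theorem}
\begin{proof}
We may assume that $t$ is large. Let $h=T^2$ be the largest perfect square with $h\le\sqrt t/2$. Alice draws uniform $u,u'\in\{\pm1\}^h$ and inserts the rows
\[
a_i=(0,u_i),\qquad a_{h+j}=(u'_j,0),\qquad i,j\in[h].
\]
She sends the $S$-qubit memory to Bob. For each $(i,j)\in[h]^2$ in turn, Bob adds $(T,0)$ to $a_i$ and $(0,-T)$ to $a_{h+j}$, makes a query, and undoes the two updates. At this query,
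\[
\langle a_i,a_{h+j}\rangle=T(u'_j-u_i),\qquad\|AA^\top\|_F\le\|A\|_F^2=4h.
\]
So the entry $(i,h+j)$ has target probability $0$ if $u_i=u'_j$, and at least $1/(4h)$ otherwise.

Let $C$ be the set of pairs $(i,j)$ whose query returns $(i,h+j)$. Then
\[
\E|C|\ge h^2\cdot\frac12\cdot\frac12\Big(\frac1{8h}-n^{-4}\Big)\ge\frac h{40}.
\]
Call $C$ \emph{correct} if $u_i\ne u'_j$ for all $(i,j)\in C$. It is incorrect with probability at most $h^2n^{-4}$, so incorrect sets contribute at most $1$ to $\E|C|$.

Now fix a set $C$ with $|C|\ge c$. Its pairs use at least $\sqrt c$ distinct indices on one of the two sides. Conditioning on the signs of the other side shows that $C$ is correct for at most a $2^{-\sqrt c}$ fraction of Alice's inputs.

Bob's whole procedure is a measurement $\{E_C\}$ on the memory, with $E_C\succeq0$ and $\sum_CE_C=I$. On any state, outcome $C$ has probability at most $\tr E_C$. Therefore
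\[
\Pr[C\text{ is correct and }|C|\ge c]\le2^{-\sqrt c}\sum_C\tr E_C=2^{S-\sqrt c}.
\]
This also holds for each value of a free random string. Summing over $c$,
\[
\frac h{40}\le1+\sum_{c\ge1}\min\{1,2^{S-\sqrt c}\}=O(S^2+1),
\]
and so $S=\Omega(t^{1/4})$.

For a classical algorithm, Bob can run each query on a separate copy of Alice's message. We may then take $t=n^2$.
\end{proof}

By Theorems~\ref{thm:log2}, \ref{thm:gram} and~\ref{thm:sqrt}, a perfect sample from $AA^\top$ with $d=2$ takes $\Theta(\log^2n)$ quantum space and $\Omega(\sqrt n)$ classical space.

\subsection{Many factors and constant error}

The preceding separation uses small additive error. The next one does not. We need the following form of hypercontractivity.

\begin{theorem}[Bonami; see {\cite[Theorem 9.21]{OD14}}]\label{thm:bonami}
If $f$ is a polynomial of degree at most two in independent uniform signs and $p\ge2$, then $(\E|f|^p)^{1/p}\le(p-1)(\E f^2)^{1/2}$.
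\end{theorem}

\begin{theorem}\label{thm:const}
In the setting of Theorem~\ref{thm:tensor}(c), let $n=d=2$, $M=\Gamma=1$ and $q\ge5$. Every classical one-pass algorithm whose output is within total variation distance $1/20$ of an $\ell_2$ sample from $y$ uses at least $\frac18(4/3)^{q/2}$ bits.
\end{theorem}
\begin{proof}
Alice inserts a uniform $x\in\{\pm1\}^{2^q}$ and sends the memory of $S\ge1$ bits. Bob draws a uniform $U\subseteq[q]$. He inserts $A_l=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ for $l\in U$ and the identity for $l\notin U$. The product is a multiple of an orthogonal matrix with rows $r_{U,i}$, so $\Gamma=1$. Put $Y_i=\langle r_{U,i},x\rangle$. The target distribution is $p_i=2^{-q}Y_i^2$. Let $i^*$ be the output, with distribution $\widetilde p$ given $x$ and $U$. Replacing FAIL by a fixed index does not increase the error.

Each $Y_i$ is a normalized sum of $2^{|U|}$ independent signs, so $\E_xY_i^4=3-2^{1-|U|}$ and $\E_xY_i^6\le15$. By Cauchy--Schwarz,
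\[
\E\sum_i(p_i-\widetilde p_i)_+Y_i^2\le\Big(\frac1{20}\E\sum_ip_iY_i^4\Big)^{1/2}\le\sqrt{3/4}.
\]
Hence
\begin{equation}\label{eq:score}
\E Y_{i^*}^2\ge\E\sum_ip_iY_i^2-\sqrt{3/4}=3-2(3/4)^q-\sqrt{3/4}\ge3/2.
\end{equation}

For an upper bound, fix any free random string. For each memory value $s$, let $K_s=\E[r_{U,i^*}r_{U,i^*}^\top]$, where the expectation is over Bob's randomness when he starts from $s$. Then $\tr K_s=1$. Since $\langle r_{U,i},r_{U',i'}\rangle^2\le2^{-|U\triangle U'|}$ for all $i,i'$, we have
\[
\|K_s\|_F^2\le\E_{U,U'}2^{-|U\triangle U'|}=(3/4)^q.
\]
The polynomial $f_s(x)=x^\top K_sx-1=2\sum_{a<b}(K_s)_{ab}x_ax_b$ thus has $\E f_s^2\le2(3/4)^q$. By Theorem~\ref{thm:bonami} with exponent $2S$,
\[
\E Y_{i^*}^2-1\le\E_x\max_s|f_s(x)|\le\Big(\sum_s\E|f_s|^{2S}\Big)^{1/(2S)}\le4S(3/4)^{q/2}.
\]
Comparing with \eqref{eq:score} proves the theorem.
\end{proof}

Theorem~\ref{thm:tensor}(c) solves the same problem with $\poly(q)$ qubits.

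\subsection{Dependence on \texorpdfstring{$d$}{d} and \texorpdfstring{$\Gamma$}{Gamma}}

\begin{theorem}\label{thm:param}
Consider one-pass quantum $(1/2,1/20)$-samplers. In the setting of Theorem~\ref{thm:tensor}(b) with $n\ge64d$, they need $\Omega(d)$ space, even for $\Gamma=1$. In the setting of Theorem~\ref{thm:tensor}(c) with $n\ge d\ge2$ and $\Gamma\le d^{q-6}$, they need $\Omega(\Gamma)$ space.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:index} with $B=64$, which gives $S\ge r/5$.

For the first claim, take $r=d$. Alice makes column $l$ of $A_1$ equal to $\mathbf e_{(l,Z_l)}$ and sets every other factor to $\mathbf e_1\mathbf e_1^\top$. Bob queries $x=\mathbf e_l\otimes\mathbf e_1\otimes\cdots\otimes\mathbf e_1$.

For the second claim, take $r=\Gamma$. Alice inserts $x=\sum_{l\le r}\mathbf e_l\otimes\mathbf e_{Z_l}$, where $l$ is encoded in the first $q-6$ modes and $Z_l$ in the last six. Bob inserts the coordinate projectors that select $l$ in the first $q-6$ modes and identities in the rest, padded with zero rows.

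In both cases all factors have norm one, and $y$ is a standard basis vector whose index reveals $Z_l$. The inputs are $1$-conditioned and $\Gamma$-conditioned respectively. The sampler returns that index with probability at least $\frac12(\frac12-\frac1{20})>1/5$.
\end{proof}

\section{Conclusions}

One pass over a turnstile stream is enough to produce the amplitude encoding of its vector in optimal space. Such encodings can be contracted after the stream, which gives perfect attention samplers exponentially smaller than any classical one.

Two questions remain. First, we do not know whether a perfect sample from $A_1A_2^\top$ can be drawn with $\poly(d,\log n)$ qubits when the product is arbitrarily ill-conditioned. Second, we have not given a time-efficient implementation of the measurement in Lemma~\ref{lem:pool}.

\end{document}
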